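# Uniqueness and stability of Lagrange multipliers for almost all data in infinite-dimensional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qualification conditions known to yield Lipschitz stability of Lagrange multipliers fail in basic infinite-dimensional problems. We show that, for almost all data, uniqueness and a suitable form of stability hold without them. We treat nonconvex problems on a Hilbert space with an arbitrary closed convex constraint set in a Banach space, assuming only a Gårding inequality for the Lagrangian. For almost every canonical perturbation with respect to a nondegenerate Gaussian measure, all multipliers are unique. Moreover, every Karush–Kuhn–Tucker pair is isolatedly calm if shifts of the constraint are measured in the Cameron–Martin norm and multipliers in its dual norm. For inequality constraints, including pointwise state constraints, every local minimizer then also satisfies the Robinson–Zowe–Kurcyusz condition and quadratic growth. In Hilbert spaces, the admissible norms are determined exactly. If the space of shifts is not Hilbert–Schmidt embedded, there is a convex problem in two variables whose primal-dual solution is unique and continuous on an open half-space of parameters, but stable at none of them.

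## 1. Introduction

Our object of study is the family of problems
$$
\min_x\quad f(x)-(\xi,x)\quad\text{s.t.}\quad g(x)+\upsilon\in K \tag{P$(\xi,\upsilon)$}
$$
with parameters $\xi\in X$ and $\upsilon\in Y$. Throughout, $X$ is a separable Hilbert space, identified with its dual, $Y$ is a separable Banach space, $K\subset Y$ is nonempty, closed, and convex, and $f\colon X\to\mathbb R$ and $g\colon X\to Y$ are continuously Fréchet differentiable. With the Lagrangian $\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, the Karush–Kuhn–Tucker (KKT) pairs of P$(\xi,\upsilon)$ form the set
$$
\Upsilon(\xi,\upsilon):=\{(x,\lambda)\in X\times Y^\star\mid \mathcal L'_x(x,\lambda)=\xi,\ \lambda\in\mathcal N_K(g(x)+\upsilon)\}.
$$

Fix $(\bar x,\bar\lambda)\in\Upsilon(\bar\xi,\bar\upsilon)$ and put $\bar y:=g(\bar x)+\bar\upsilon$. The classical route to uniqueness and stability of $\bar\lambda$ strengthens the Robinson–Zowe–Kurcyusz constraint qualification
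$$
Y=g'(\bar x)X-\mathcal R_K(\bar y) \tag{RZKCQ}
$$
to its strict version (sRZKC), in which the radial cone $\mathcal R_K(\bar y)$ is intersected with the annihilator of $\bar\lambda$. Together with a second-order condition, this gives isolated calmness of $\Upsilon$, see [4, Theorem 4.51] and [12]. In finite dimensions, isolated calmness has been characterized for $C^2$-cone reducible and for parabolically regular sets [7, 17].

Mehlitz and Wachsmuth [15] investigate isolated calmness of the multiplier alone, with $x=\bar x$ frozen, and call this condition (IC). It follows from (sRZKC). They show that it implies (RZKCQ), and that it is equivalent to (sRZKC) if $Y$ is finite dimensional and $K$ is polyhedric. They also propose the full mapping $\Upsilon$ for further study. Their examples reveal that (IC) is fragile in function spaces. For pointwise state constraints, it fails whenever the multiplier is nonzero, see Example 5.3 below.

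This raises the question of whether unique and stable multipliers are the rule or the exception. For smooth nonlinear programs, they are the rule by the theorem of Spingarn and Rockafellar [20], see [9] for semi-algebraic problems. These results rest on a decomposition of the constraints into finitely many smooth pieces. For convex problems satisfying (RZKCQ), multipliers are subgradients of the value function and hence almost always unique [1]. Variational principles give generic well-posedness of global minimizers, see, e.g., [8]. We are not aware of a counterpart of the Spingarn–Rockafellar theorem for nonconvex problems with general infinite-dimensional constraints. This paper provides one.

Our only structural assumption is a Gårding inequality.

**(G)** For all $\hat x\in X$ and $R>0$, there are $\alpha>0$, a compact operator $T\in L(X,X)$, and a neighborhood $U$ of $\hat x$ such that
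$$
(\mathcal L'_x(x,\lambda)-\mathcal L'_x(x',\lambda),x-x')\ge 2\alpha\|x-x'\|^2-\|T(x-x')\|^2
$$
for all $x,x'\in U$ and $\|\lambda\|\le R$.

It does not involve $K$. It holds if $X$ is finite dimensional and $f',g'$ are locally Lipschitz. It also holds if $f''$ is a Legendre form and $g''$ is completely continuous, as is typical in optimal control, see Lemma A.1.

Let $E$ be a separable Hilbert space that is continuously embedded in $Y$, and set $\|\lambda\|_{E^\star}:=\sup\{\langle\lambda,h\rangle\mid\|h\|_E\le1\}$. We call $(\bar x,\bar\lambda)$ **$E$-stable** if there are $c,\delta>0$ such that
$$
\|x-\bar x\|+\|\lambda-\bar\lambda\|_{E^\star}\le c\,\big(\|\xi-\bar\xi\|+\|\upsilon-\bar\upsilon\|_E\big)
$$
whenever $(x,\lambda)\in\Upsilon(\xi,\upsilon)$, $\|\xi-\bar\xi\|+\|\upsilon-\bar\upsilon\|_E\le\delta$, and $\|x-\bar x\|+\|\lambda-\bar\lambda\|_{Y^\star}\le\delta$. For $E=Y$, this is isolated calmness of $\Upsilon$.

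The first main result, Theorem 5.1, applies if $E$ is the Cameron–Martin space of a Gaussian measure on $Y$. For almost every parameter, *all* KKT pairs are $E$-stable, and all multipliers are unique if $E$ is dense. No qualification condition, second-order sufficient condition, or regularity of $K$ is assumed. The second main result, Theorem 6.1, shows that this choice of $E$ is optimal if $Y$ is a Hilbert space. For any other $E$, stability can fail at *every* parameter of an open half-space. Example 6.3 shows that (G) cannot be omitted either.

After fixing notation in Section 2, we prove an auxiliary estimate for convex functions in Section 3. Section 4 reduces the KKT system to a convex problem coupled with a finite-dimensional equation. Sections 5 and 6 contain the main results, and Section 7 concludes.

## 2. Notation

We follow [4] for the radial cone $\mathcal R_K$, the normal cone $\mathcal N_K$, and the convex subdifferential $\partial$. Norms without index are those of $X$, $Y$, or $Y^\star$. With the support function $\iota_K^\star$ of $K$, we have
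$$
R\operatorname{dist}_K(y)=\max_{\|\lambda\|\le R}\big(\langle\lambda,y\rangle-\iota_K^\star(\lambda)\big). \tag{2.1}
$$
The maximizers are the subgradients of $R\operatorname{dist}_K$ at $y$. They belong to $\mathcal N_K(y)$ if $y\in K$ and have norm $R$ otherwise.

The following facts on Gaussian measures can be found in [2]. Let $(e_k)$ be an orthonormal basis of $E$, and let $(\zeta_k)$ be independent standard normal variables. We call $E$ *radonifying* if $\sum_k\zeta_ke_k$ converges almost surely in $Y$, and we then write $\gamma$ for the law of the sum. Neither notion depends on the basis. Every centered Gaussian measure on $Y$ arises in this way, with $E$ as its Cameron–Martin space. The support of $\gamma$ is the closure of $E$, and $\int e^{c\|y\|}\,\mathrm d\gamma(y)<\infty$ for all $c>0$ by Fernique's theorem. If $Y$ is a Hilbert space, $E$ is radonifying if and only if the embedding is Hilbert–Schmidt.

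By $\nu$ we denote an arbitrary nondegenerate centered Gaussian measure on $X$. Let $P_N$ be the orthogonal projection onto the span of the first $N$ vectors of an orthonormal eigenbasis of its covariance operator. Then $\nu$ is the product of an absolutely continuous measure on $P_NX$ and a measure on $(P_NX)^\perp$. Nonzero means can be absorbed into $f$ and $g$.

We use two further facts from measure theory. First, continuous images of Borel sets in Polish spaces are universally measurable. Second, a Lipschitz map $\mathbb R^n\to\mathbb R^n$ sends null sets to null sets, and it sends the set of points at which it has no invertible derivative to a null set. This follows from Rademacher's theorem and the area formula [10].

## 3. Second differences of convex functions

A convex function on an infinite-dimensional space need not admit a quadratic upper bound almost everywhere, see [3, 14]. We need such a bound only along $E$. The proof adapts the sliding paraboloids of the Alexandrov–Bakelman–Pucci method, see, e.g., [18], to Gaussian measures.

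**Lemma 3.1.** *Let $E$ be radonifying, and let $\varphi\colon Y\to\mathbb R$ be convex and $L$-Lipschitz. Then*
$$
M_\varphi(y):=\sup_{h\in E\setminus\{0\}}\frac{\varphi(y+h)+\varphi(y-h)-2\varphi(y)}{\|h\|_E^2}
$$
*is finite for $\gamma$-almost all $y$.*

*Proof.* Fix $t>0$, $n\in\mathbb N$, and $y_0\in Y$. For $b\in\mathbb R^n$, put $Jb:=\sum_{k\le n}b_ke_k$ and $\psi(b):=\varphi(y_0+Jb)$. Let $A$ be the set of all $b$ for which some $p\in\mathbb R^n$ satisfies
$$
\psi(z)\le\psi(b)+p\cdot(z-b)+\tfrac t2|z-b|^2\qquad\forall z\in\mathbb R^n.
$$
By convexity, $p=\nabla\psi(b)$. As these gradients are bounded, $A$ is closed. Define $\Gamma(b):=b-\nabla\psi(b)/t$ on $A$. For $a\in\mathbb R^n$, a maximizer $b$ of $\psi-\frac t2|\cdot-a|^2$ lies in $A$ and satisfies $\Gamma(b)=a$. Thus $\Gamma(A)=\mathbb R^n$.

Let $b_1,b_2\in A$ have gradients $p_1,p_2$, and put $q:=p_2-p_1$. At $z=b_1+q/t$, compare the upper bound from $b_1$ with the subgradient inequality from $b_2$. This gives
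$$
\psi(b_2)+p_2\cdot(b_1-b_2)+|q|^2/(2t)\le\psi(b_1).
$$
Adding the symmetric inequality yields $|q|^2/t\le q\cdot(b_2-b_1)$. Hence $\Gamma$ is 1-Lipschitz and does not increase Lebesgue measure.

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. Since $\nabla\psi(b)\cdot b\le\psi(2b)-\psi(b)\le L\|Jb\|$, we obtain
$$
1\le(2\pi)^{-n/2}\int_Ae^{-|\Gamma(b)|^2/2}\,\mathrm db\le\int_Ae^{L\|Jb\|/t}\,\mathrm d\gamma_n\le\int_{\mathbb R^n}e^{L\|Jb\|/t}\,\mathrm d\gamma_n-\gamma_n(\mathbb R^n\setminus A).
$$
Define $M_n$ like $M_\varphi$, with $h$ restricted to $J\mathbb R^n$. Then $M_n(y_0+Jb)\le t$ for $b\in A$. We integrate $y_0$ with respect to the law of $\sum_{k>n}\zeta_ke_k$ and use Jensen's inequality to find
$$
\gamma(\{M_n>t\})\le\int_{\mathbb R^n}e^{L\|Jb\|/t}\,\mathrm d\gamma_n-1\le\int_Ye^{L\|y\|/t}\,\mathrm d\gamma-1.
$$
As $M_n\uparrow M_\varphi$, the same bound holds for $M_\varphi$. It tends to zero as $t\to\infty$ by dominated convergence. ∎

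## 4. Local convexification and regular parameters

In this section, (G) holds and $E$ is radonifying. As in Smale's version of Sard's theorem [19], we split off a finite-dimensional part of the problem. The implicit function theorem is not available here, and we replace it by the minimization of a strongly convex penalty function. The use of Lipschitz maps in Sard-type arguments for monotone problems goes back to Mignot [16].

A *chart* is a tuple $(B,R,\alpha,\rho,P)$ of the following kind. The set $B$ is a closed ball with rational radius and center in a fixed countable dense subset of $X$. Further, $R,\rho,1/\alpha\in\mathbb N$, $P=P_N$ for some $N$, and
$$
\mathcal L(\cdot,\lambda)+\tfrac\rho2\|P\cdot\|^2-\tfrac\alpha2\|\cdot\|^2\quad\text{is convex on $B$ whenever }\|\lambda\|\le R. \tag{4.1}
$$
There are only countably many charts.

**Lemma 4.1.** *For all $\bar x\in X$ and $R\in\mathbb N$, there is a chart with this $R$ and with $\bar x\in\operatorname{int}B$.*

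*Proof.* Take $\alpha$, $T$, and $U$ from (G), where we may assume $1/\alpha\in\mathbb N$. By compactness, $2\|T(I-P_N)\|^2\le\alpha$ for some $N$. Then $\|Tx\|^2\le2\|T\|^2\|P_Nx\|^2+\alpha\|x\|^2$. Hence the function in (4.1) has a monotone gradient on $U$ if $\rho\ge2\|T\|^2$. ∎

Fix a chart and put $F:=PX$. Define
$$
\Phi(x,\upsilon):=f(x)+R\operatorname{dist}_K(g(x)+\upsilon)+\tfrac\rho2\|Px\|^2,\qquad v(\eta,\upsilon):=\min_{x\in B}\big(\Phi(x,\upsilon)-(\eta,x)\big).
$$
By (2.1) and (4.1), the function $\Phi(x,\upsilon)-\frac\alpha2\|x\|^2$ is convex on $B\times Y$. Hence the minimum is attained at a unique point $s(\eta,\upsilon)$, the function $v(\eta,\cdot)$ is convex and $R$-Lipschitz, and
$$
\Phi(x,\upsilon)-(\eta,x)\ge v(\eta,\upsilon)+\tfrac\alpha2\|x-s(\eta,\upsilon)\|^2\qquad\forall x\in B. \tag{4.2}
$$
Finally, we set
$$
\Psi(\eta,\upsilon):=\eta-\rho Ps(\eta,\upsilon).
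$$

**Lemma 4.2.**

(i) *The map $s$ is uniformly continuous, and it is $1/\alpha$-Lipschitz in $\eta$.*

(ii) *For all $d\in X$, we have $|v(\eta+d,\upsilon)-v(\eta,\upsilon)+(d,s(\eta,\upsilon))|\le\|d\|^2/(2\alpha)$.*

(iii) *For $\lambda\in\partial_\upsilon v(\eta,\upsilon)$ and $w\in Y$, we have*
$$
v(\eta,\upsilon+w)\ge v(\eta,\upsilon)+\langle\lambda,w\rangle+\tfrac\alpha2\|s(\eta,\upsilon+w)-s(\eta,\upsilon)\|^2.
$$

(iv) *Let $(x,\lambda)\in\Upsilon(\xi,\upsilon)$ with $x\in B$ and $\|\lambda\|\le R$, and put $\eta:=\xi+\rho Px$. Then $x=s(\eta,\upsilon)$, $\lambda\in\partial_\upsilon v(\eta,\upsilon)$, and $\Psi(\eta,\upsilon)=\xi$.*

*Proof.* Write $s=s(\eta,\upsilon)$ and $s'=s(\eta',\upsilon')$. Adding two instances of (4.2) gives
$$
\alpha\|s-s'\|^2\le(\eta-\eta',s-s')+2R\|\upsilon-\upsilon'\|,
$$
which proves (i).

The expression inside the modulus in (ii) is nonpositive by the definition of $v$. By (4.2), it is at least $\inf_x\big(\frac\alpha2\|x-s\|^2-(d,x-s)\big)=-\|d\|^2/(2\alpha)$.

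For (iii), put $s'=s(\eta,\upsilon+w)$. For $t\in(0,1)$, convexity yields
$$
v(\eta,\upsilon)+t\langle\lambda,w\rangle\le v(\eta,\upsilon+tw)\le(1-t)v(\eta,\upsilon)+tv(\eta,\upsilon+w)-\tfrac\alpha2t(1-t)\|s'-s\|^2.
$$
Subtract $v(\eta,\upsilon)$, divide by $t$, and let $t\downarrow0$.

In (iv), formula (2.1) gives
$$
\Phi(x',\upsilon')\ge\mathcal L(x',\lambda)+\tfrac\rho2\|Px'\|^2+\langle\lambda,\upsilon'\rangle-\iota_K^\star(\lambda),
$$
with equality at $(x,\upsilon)$. The right-hand side is convex on $B\times Y$ and has the derivative $(\eta,\lambda)$ at $(x,\upsilon)$. Thus
$$
\Phi(x',\upsilon')-(\eta,x')\ge\Phi(x,\upsilon)-(\eta,x)+\langle\lambda,\upsilon'-\upsilon\rangle\qquad\text{on }B\times Y,
$$
and the assertions follow. ∎

We call $(\eta,\upsilon)$ *regular* if both of the following conditions hold.

- (R1) $M_{v(\eta,\cdot)}(\upsilon)<\infty$.
- (R2) The map $F\ni z\mapsto\Psi(\eta+z,\upsilon)-\Psi(\eta,\upsilon)\in F$ has an invertible derivative at $z=0$.

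The tilt $\eta$ in Lemma 4.2 (iv) depends on the unknown solution, so Lemma 3.1 cannot be applied to it directly. The next lemma overcomes this.

**Lemma 4.3.** *For $\nu\otimes\gamma$-almost all $(\xi,\upsilon)$, the point $(\eta,\upsilon)$ is regular for every $\eta$ with $\Psi(\eta,\upsilon)=\xi$.*

*Proof.* The function $(\eta,\upsilon)\mapsto M_{v(\eta,\cdot)}(\upsilon)$ is lower semicontinuous. The partial derivative of the continuous map $\Psi$ along $F$ exists on a Borel set and is Borel there. Hence the nonregular points form a Borel set. Its image $Z$ under $(\eta,\upsilon)\mapsto(\Psi(\eta,\upsilon),\upsilon)$ is universally measurable, and we must show that $Z$ is null.

Fix $\xi^\perp\in F^\perp$. By Lemma 3.1 and Fubini's theorem, $\gamma$-almost every $\upsilon$ has the property that (R1) holds at $(\xi^\perp+z,\upsilon)$ for Lebesgue-almost all $z\in F$. Fix such a $\upsilon$.

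Since $\Psi(\cdot,\upsilon)$ preserves the component in $F^\perp$, all preimages of points of $\xi^\perp+F$ lie in $\xi^\perp+F$. On this finite-dimensional space, $\Psi(\cdot,\upsilon)$ is Lipschitz. It therefore maps the points violating (R1) or (R2) to a Lebesgue null set. Thus $\{z\in F\mid(\xi^\perp+z,\upsilon)\in Z\}$ is Lebesgue null. The product structure of $\nu$ and Fubini's theorem complete the proof. ∎

To cover shifts outside of $E$ as well, we introduce
$$
\omega(w):=\inf_{h\in E}\big(\|h\|_E^2+\|w-h\|\big)^{1/2},\qquad w\in Y.
$$
We have $\omega(w)\le\|w\|^{1/2}$ and $\omega(w+k)\le\omega(w)+\|k\|_E$ for $k\in E$. In particular, $\omega(k)\le\|k\|_E$.

**Lemma 4.4.** *Let $(\bar\eta,\bar\upsilon)$ be regular, $\bar x:=s(\bar\eta,\bar\upsilon)$, $\bar\xi:=\Psi(\bar\eta,\bar\upsilon)$, and $\bar\lambda\in\partial_\upsilon v(\bar\eta,\bar\upsilon)$. There are $c,\varepsilon>0$ such that*
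$$
\|s(\bar\eta+d,\bar\upsilon+w)-\bar x\|+\|\lambda-\bar\lambda\|_{E^\star}\le c\,\big(\|\Psi(\bar\eta+d,\bar\upsilon+w)-\bar\xi\|+\omega(w)\big)
$$
*for all $\|d\|\le\varepsilon$, $w\in Y$, and $\lambda\in\partial_\upsilon v(\bar\eta+d,\bar\upsilon+w)$.*

*Proof.* Below, $C$ denotes constants independent of $d$, $w$, and $\lambda$. Put
$$
r(d,w):=v(\bar\eta+d,\bar\upsilon+w)-v(\bar\eta,\bar\upsilon)+(d,\bar x)-\langle\bar\lambda,w\rangle.
$$
The function $r(0,\cdot)$ is nonnegative and $2R$-Lipschitz. By (R1), $r(0,h)+r(0,-h)\le C\|h\|_E^2$ for $h\in E$. Hence $0\le r(0,w)\le C\omega(w)^2$. Lemma 4.2 (iii) now gives $\|s(\bar\eta,\bar\upsilon+w)-\bar x\|\le C\omega(w)$, and Lemma 4.2 (ii) then gives
$$
|r(d,w)|\le C(\|d\|+\omega(w))^2.
$$
For $k\in E$, it follows that
$$
\langle\lambda-\bar\lambda,k\rangle\le r(d,w+k)-r(d,w)\le C(\|d\|+\omega(w)+\|k\|_E)^2.
$$
Take the supremum over $\|k\|_E=t$, divide by $t$, and let $t\downarrow\|d\|+\omega(w)$. Together with Lemma 4.2 (i), this shows
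$$
\|s(\bar\eta+d,\bar\upsilon+w)-\bar x\|+\|\lambda-\bar\lambda\|_{E^\star}\le C(\|d\|+\omega(w)). \tag{4.3}
$$

It remains to bound $d$. Pick $\lambda'\in\partial_\upsilon v(\bar\eta+d,\bar\upsilon)$. Using Lemma 4.2 (iii) twice, and then (4.3) for $\lambda$ and $\lambda'$, we find
$$
\begin{aligned}
\alpha\|s(\bar\eta+d,\bar\upsilon+w)-s(\bar\eta+d,\bar\upsilon)\|^2&\le\langle\lambda-\lambda',w\rangle\\
&\le\|\lambda-\lambda'\|_{E^\star}\,\omega(w)+2R\,\omega(w)^2\\
&\le C(\|d\|+\omega(w))\,\omega(w).
\end{aligned} \tag{4.4}
$$
For small $d$, condition (R2) gives $\|Pd\|\le C\|\Psi(\bar\eta+Pd,\bar\upsilon)-\bar\xi\|$. Moreover, $(I-P)d=(I-P)(\Psi(\bar\eta+d,\bar\upsilon)-\bar\xi)$, and $\Psi(\cdot,\bar\upsilon)$ is Lipschitz. Hence $\|d\|\le C\|\Psi(\bar\eta+d,\bar\upsilon)-\bar\xi\|$, and (4.4) yields
$$
\|d\|\le C\|\Psi(\bar\eta+d,\bar\upsilon+w)-\bar\xi\|+C\big((\|d\|+\omega(w))\,\omega(w)\big)^{1/2}.
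$$
By Young's inequality, the last term is at most $\frac12\|d\|+C\omega(w)$. Inserting the resulting bound on $\|d\|$ into (4.3) finishes the proof. ∎

## 5. Uniqueness and stability for almost all parameters

We can now prove the first main result.

**Theorem 5.1.** *Assume (G), and let $E$ be radonifying. For $\nu\otimes\gamma$-almost all $(\bar\xi,\bar\upsilon)$, every $(\bar x,\bar\lambda)\in\Upsilon(\bar\xi,\bar\upsilon)$ has the following properties.*

(i) *All Lagrange multipliers associated with $\bar x$ coincide on $E$. In particular, $\bar\lambda$ is the only one if $E$ is dense in $Y$.*

(ii) *For every $R>0$, there are $c,\delta>0$ such that*
$$
\|x-\bar x\|+\|\lambda-\bar\lambda\|_{E^\star}\le c\,\big(\|\xi-\bar\xi\|+\omega(\upsilon-\bar\upsilon)\big) \tag{5.1}
$$
*whenever $(x,\lambda)\in\Upsilon(\xi,\upsilon)$, $\|\xi-\bar\xi\|\le\delta$, $\|x-\bar x\|\le\delta$, and $\|\lambda\|\le R$. In particular, $(\bar x,\bar\lambda)$ is $E$-stable.*

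(iii) *If (RZKCQ) holds, there are $c,\delta>0$ such that, for all $(\xi,\upsilon)$ near $(\bar\xi,\bar\upsilon)$ in $X\times Y$, the set $\{(x,\lambda)\in\Upsilon(\xi,\upsilon)\mid\|x-\bar x\|\le\delta\}$ is nonempty and all its elements satisfy (5.1).*

(iv) *If (RZKCQ) holds and $\bar x$ is a local minimizer of* P$(\bar\xi,\bar\upsilon)$*, there is $\kappa>0$ such that all feasible $x$ near $\bar x$ satisfy*
$$
f(x)-(\bar\xi,x)\ge f(\bar x)-(\bar\xi,\bar x)+\kappa\|x-\bar x\|^2.
$$

*Proof.* We discard the null sets of Lemma 4.3 for all of the countably many charts. Let $(\bar\xi,\bar\upsilon)$ be a remaining parameter and $(\bar x,\bar\lambda)\in\Upsilon(\bar\xi,\bar\upsilon)$. For each integer $R>\|\bar\lambda\|$, Lemma 4.1 provides a chart with $\bar x\in\operatorname{int}B$. In this chart, put $\bar\eta:=\bar\xi+\rho P\bar x$. By Lemma 4.2 (iv), we have $\bar x=s(\bar\eta,\bar\upsilon)$, $\bar\lambda\in\partial_\upsilon v(\bar\eta,\bar\upsilon)$, and $\Psi(\bar\eta,\bar\upsilon)=\bar\xi$. Hence $(\bar\eta,\bar\upsilon)$ is regular.

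*Assertions (i) and (ii).* In (ii), we may enlarge $R$. The claim then follows from Lemma 4.2 (iv) and Lemma 4.4 with $d=\xi-\bar\xi+\rho P(x-\bar x)$ and $w=\upsilon-\bar\upsilon$. As $R$ is arbitrary, the choice $(\xi,\upsilon,x)=(\bar\xi,\bar\upsilon,\bar x)$ gives (i).

*Assertion (iii).* We first bound the multipliers. By [21, Theorem 2.1], there is $\tau>0$ such that each $z\in Y$ with $\|z\|\le\tau$ can be written as $z=k-\bar y-g'(\bar x)a$ with $k\in K$ and $\|a\|\le1$. Suppose that
$$
\mathcal L'_x(x,\lambda)=\xi,\qquad\iota_K^\star(\lambda)\le\langle\lambda,g(x)+\upsilon\rangle. \tag{5.2}
$$
Testing $\lambda$ with all such $z$ gives
$$
\tau\|\lambda\|\le\|\xi-f'(x)\|+\|\lambda\|\big(\|g(x)+\upsilon-\bar y\|+\|g'(x)-g'(\bar x)\|\big).
$$
Hence there is $R_0$ such that (5.2) implies $\|\lambda\|\le R_0$ whenever $(x,\xi,\upsilon)$ is near $(\bar x,\bar\xi,\bar\upsilon)$. We use a chart with $R>R_0$. Since KKT pairs satisfy (5.2), the estimate follows from (ii).

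For existence, let $D$ be the derivative in (R2). For $z\in F$, put
$$
\Theta(z):=\Psi(\bar\eta+\xi-\bar\xi+z,\upsilon)-\xi\in F.
$$
If $(\xi,\upsilon)=(\bar\xi,\bar\upsilon)$, then $z-D^{-1}\Theta(z)=o(\|z\|)$. Fix a small $t>0$. By uniform continuity of $s$, the map $z\mapsto z-D^{-1}\Theta(z)$ sends the closed $t$-ball of $F$ into itself for all $(\xi,\upsilon)$ near $(\bar\xi,\bar\upsilon)$. Brouwer's theorem yields a zero of $\Theta$, and thus a point $\eta$ near $\bar\eta$ with $\Psi(\eta,\upsilon)=\xi$.

The point $x:=s(\eta,\upsilon)$ is near $\bar x$ and hence interior to $B$. Its optimality condition provides a subgradient $\lambda$ of $R\operatorname{dist}_K$ at $g(x)+\upsilon$ with $\mathcal L'_x(x,\lambda)=\eta-\rho Px=\xi$. By (2.1), condition (5.2) holds, so $\|\lambda\|<R$. This forces $g(x)+\upsilon\in K$, and $(x,\lambda)\in\Upsilon(\xi,\upsilon)$.

*Assertion (iv).* By Robinson's stability theorem [4, Theorem 2.87], the distance of $x$ to the feasible set is bounded near $\bar x$ by a multiple of $\operatorname{dist}_K(g(x)+\bar\upsilon)$. For large $R$, the point $\bar x$ is therefore a local minimizer of
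$$
J(x):=f(x)-(\bar\xi,x)+R\operatorname{dist}_K(g(x)+\bar\upsilon).
$$
We use a chart with such an $R$. For $d\in F$, completing the square gives
$$
m(d):=v(\bar\eta+d,\bar\upsilon)+\tfrac1{2\rho}\|\rho P\bar x+d\|^2=\min_{x\in B}\Big(J(x)+\tfrac1{2\rho}\|\rho P(x-\bar x)-d\|^2\Big).
$$
The minimum is attained at $s_d:=s(\bar\eta+d,\bar\upsilon)$. Thus $m(d)\ge J(s_d)\ge J(\bar x)=m(0)$ for small $d$.

By Lemma 4.2 (ii), $\nabla m(d)=(\Psi(\bar\eta+d,\bar\upsilon)-\bar\xi)/\rho$. By (R2), $m$ has an invertible Hessian at its local minimizer $0$. This Hessian is positive definite, so $m(d)\ge m(0)+\kappa'\|d\|^2$ near $0$ for some $\kappa'>0$. For $x$ near $\bar x$ and $d:=\rho P(x-\bar x)$, inequality (4.2) gives
$$
J(x)\ge m(d)+\tfrac\alpha2\|x-s_d\|^2\ge J(\bar x)+\kappa'\|d\|^2+\tfrac\alpha2\|x-s_d\|^2.
$$
Since $\|x-\bar x\|\le\|x-s_d\|+\|d\|/\alpha$, the claim follows. ∎

For inequality constraints, the existence of multipliers and (RZKCQ) also hold almost always. This remains true in the presence of an additional convex constraint that is not perturbed. Consider
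$$
\min_x\quad f(x)-(\xi,x)\quad\text{s.t.}\quad x\in X_{\rm ad},\quad g_0(x)+\upsilon\in K_0, \tag{5.3}
$$
where $X_{\rm ad}\subset X$ is nonempty, closed, and convex, and $K_0$ is a closed convex cone with nonempty interior in a separable Banach space $Y_0$. Let $E_0\subset Y_0$ be dense and radonifying. This fits our setting with
$$
Y=X\times Y_0,\qquad g(x)=(x,g_0(x)),\qquad K=X_{\rm ad}\times K_0,\qquad E=\{0\}\times E_0.
$$

**Corollary 5.2.** *Assume (G). For almost all $(\xi,\upsilon)\in X\times Y_0$, every local minimizer of (5.3) satisfies (RZKCQ), has exactly one Lagrange multiplier, and has all the properties in Theorem 5.1.*

*Proof.* For existence, we follow Clarke's calmness argument [6]. Choose $e\in E_0$ such that $K_0$ contains the closed unit ball around $e$. For each of the countably many balls $B$ admitted in Section 4, let $m_B(\xi,\upsilon)$ be the infimum of (5.3) with the extra constraint $x\in B$. Its strict sublevel sets are projections of Borel sets, so $m_B$ is universally measurable.

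The function $t\mapsto m_B(\xi,\upsilon+te)$ is nonincreasing. It is therefore differentiable at almost every point at which it is finite. We apply Fubini's theorem, using a basis of $E_0$ that contains a multiple of $e$. For almost all $(\xi,\upsilon)$ and all $B$ with finite $m_B(\xi,\upsilon)$, we obtain some $L$ with
$$
m_B(\xi,\upsilon+te)\ge m_B(\xi,\upsilon)-Lt\qquad\text{for all small }t\ge0.
$$

Fix such a parameter, for which Theorem 5.1 also applies, and a local minimizer $\bar x$. It attains $m_B(\xi,\upsilon)$ for some $B$ with $\bar x\in\operatorname{int}B$. For $t:=2\operatorname{dist}_{K_0}(g_0(x)+\upsilon)$, we have $g_0(x)+\upsilon+te\in K_0$. Hence $\bar x$ locally minimizes
$$
f-(\xi,\cdot)+2L\operatorname{dist}_{K_0}(g_0(\cdot)+\upsilon)\quad\text{on }X_{\rm ad}.
$$
The optimality condition provides a multiplier $(\mu,\lambda_0)\in X\times Y_0^\star$. By Theorem 5.1 (i), $\lambda_0$ is unique, and stationarity then determines $\mu$.

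Put $\bar y_0:=g_0(\bar x)+\upsilon$, and suppose that $\bar y_0+g_0'(\bar x)(X_{\rm ad}-\bar x)$ does not meet $\operatorname{int}K_0$. Separation gives a nonzero $\lambda_1\in\mathcal N_{K_0}(\bar y_0)$ with $-g_0'(\bar x)^\star\lambda_1\in\mathcal N_{X_{\rm ad}}(\bar x)$. Then $(\mu-g_0'(\bar x)^\star\lambda_1,\lambda_0+\lambda_1)$ is a second multiplier, a contradiction. Thus the linearized Slater condition holds, and it implies (RZKCQ). ∎

The following application lies outside the reach of (sRZKC) and (IC).

**Example 5.3.** Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain, and let $a\in C^2(\mathbb R)$ be nondecreasing. Denote by $S(u)\in H_0^1(\Omega)$ the solution of $-\Delta y+a(y)=u$. Given $\beta>0$, $y_d\in L^2(\Omega)$, $\psi\in C(\bar\Omega)$, and constants $u_a<u_b$, consider
$$
\min_{u\in L^2(\Omega)}\ \tfrac12\|S(u)-y_d\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2-(\xi,u)\quad\text{s.t.}\quad u_a\le u\le u_b,\quad S(u)+\upsilon\le\psi\ \text{ on }\bar\Omega.
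$$
It is standard that $S\colon L^2(\Omega)\to C(\bar\Omega)$ is of class $C^2$, that $S'(u)$ is compact, and that $S''(u)[d,d]=-S'(u)\big[a''(S(u))(S'(u)d)^2\big]$, cf. [5]. Hence Lemma A.1 yields (G).

For $q>n/2$, the space $E_0=H^q(\Omega)$ is dense in $Y_0=C(\bar\Omega)$. It embeds into a Hölder space, so it is radonifying by Kolmogorov's continuity criterion and the Itô–Nisio theorem.

By Corollary 5.2, for almost all $(\bar\xi,\bar\upsilon)$, every locally optimal control $\bar u$ satisfies the linearized Slater condition and quadratic growth, and it has a unique measure multiplier $\bar\lambda_0$. All nearby problems have stationary points near $\bar u$, and these obey
$$
\|u-\bar u\|_{L^2}+\|\lambda_0-\bar\lambda_0\|_{H^q(\Omega)^\star}\le c\,\Big(\|\xi-\bar\xi\|_{L^2}+\min\big\{\|\upsilon-\bar\upsilon\|_{H^q},\|\upsilon-\bar\upsilon\|_{C(\bar\Omega)}^{1/2}\big\}\Big).
$$

In contrast, (IC), and hence (sRZKC), fails whenever $\bar\lambda_0\ne0$. The mechanism is that of [15, Example 5.3]. Put $\bar y_0:=S(\bar u)+\bar\upsilon-\psi$. A shift of norm at most $\varepsilon$ turns $\bar y_0$ into $\min(\bar y_0+\varepsilon,0)$, which vanishes on a neighborhood of the support of $\bar\lambda_0$. In this neighborhood, approximate $\bar\lambda_0$ weakly-$\star$ by finitely supported nonnegative measures $\lambda'$ that have the same mass and are singular to $\bar\lambda_0$. By compactness, we can achieve $\|S'(\bar u)^\star(\lambda'-\bar\lambda_0)\|\le\varepsilon$. For any fixed $\theta\in(0,1)$, the multiplier $\bar\lambda_0+\theta(\lambda'-\bar\lambda_0)$ then belongs to a perturbation of size $O(\varepsilon)$. Its distance to $\bar\lambda_0$ is $2\theta\|\bar\lambda_0\|$, independently of $\varepsilon$.

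## 6. Necessity of the assumptions

A continuous convex function on a Hilbert space admits quadratic upper bounds on a dense set [11]. One might therefore hope that $\Upsilon$ is isolatedly calm in the original norms at least for a dense set of parameters. The second main result rules this out.

**Theorem 6.1.** *Let $Y$ be a Hilbert space, and suppose that the embedding $E\subset Y$ is not Hilbert–Schmidt. Then there are linear maps $f\colon\mathbb R^2\to\mathbb R$ and $g\colon\mathbb R^2\to Y$ and a closed convex set $K\subset Y$ such that the following holds on $\mathcal U:=\{(\xi,\upsilon)\in\mathbb R^2\times Y\mid\xi_2<1\}$.*

(i) *Every problem* P$(\xi,\upsilon)$ *has a Slater point, and $\Upsilon$ is single-valued and norm continuous.*

(ii) *There is no $(\xi,\upsilon)\in\mathcal U$ whose KKT pair is $E$-stable.*

*Proof.* We identify $Y^\star$ with $Y$.

*Step 1: Coordinates.* There is an orthonormal sequence $(e_i)_{i\ge-1}$ in $E$ that is orthogonal in $Y$ and satisfies $\sum_i\sigma_i^2=\infty$, where $\sigma_i:=\|e_i\|_Y$. For a compact embedding, use its singular value decomposition. Otherwise, the two norms are equivalent on an infinite-dimensional subspace of $E$, in which the $e_i$ can be chosen inductively. Put $b_i:=e_i/\sigma_i$ and $y_i:=(y,b_i)_Y$.

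Split $\{1,2,\dots\}$ into finite sets $I_n$ with $S_n:=\sum_{i\in I_n}\sigma_i^2\ge4^n$. Choose $\varepsilon_n\in(0,1)$ with
$$
\varepsilon_nS_n\le1,\qquad n\varepsilon_n\le\min_{i\in I_n}\sigma_i^2. \tag{6.1}
$$
Choose $\kappa_n\in C^1(\mathbb R)$ such that $\kappa_n'$ is piecewise affine with slopes $\varepsilon_n$ and $1/\varepsilon_n$, and
$$
|\kappa_n(t)-t^2/2|\le2^{-n}/S_n,\qquad|\kappa_n'(t)-t|\le2^{-n}/S_n\qquad\forall t\in\mathbb R.
$$
For this, let $\kappa_n'(t)-t$ be a periodic zigzag function with mean zero and sufficiently short period.

*Step 2: A saddle function.* For $\theta\in\mathbb R$ and $y\in Y$, define
$$
W_n(\theta,y):=\min_{a\in\mathbb R}\Big(\sum_{i\in I_n}\sigma_i^2\kappa_n(y_i/\sigma_i+a)-n\theta a\Big).
$$
The unique minimizer $a_n(\theta,y)$ is characterized by
$$
\sum_{i\in I_n}\mu_i=n\theta,\qquad\mu_i:=\sigma_i^2\kappa_n'(y_i/\sigma_i+a_n). \tag{6.2}
$$
It is continuous, and it is nondecreasing in $\theta$. The function $W_n$ is concave in $\theta$, convex in $y$, and of class $C^1$, with
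$$
\partial_\theta W_n=-na_n,\qquad\nabla_yW_n=\sum_{i\in I_n}(\mu_i/\sigma_i)\,b_i.
$$

Put $r_n:=(\sum_{i\in I_n}y_i^2)^{1/2}$ and $\beta_n:=\sum_{i\in I_n}\sigma_iy_i$, so that $|\beta_n|\le S_n^{1/2}r_n$. Comparing $\kappa_n$ with $t^2/2$ gives
$$
\Big|W_n-\frac{r_n^2}2+\frac{(n\theta-\beta_n)^2}{2S_n}\Big|\le2^{-n},\qquad|S_na_n-(n\theta-\beta_n)|\le2^{-n}. \tag{6.3}
$$
With $q_n:=r_n+2^{-n}(n|\theta|+1)$, it follows that
$$
|W_n|\le q_n^2+2^{-n},\qquad|a_n|\le S_n^{-1/2}q_n\le2^{-n}q_n,\qquad\|\nabla_yW_n\|\le2q_n.
$$
The series $\sum_nq_n^2$ converges uniformly on compact sets, and the vectors $\nabla_yW_n$ are pairwise orthogonal. Hence $W:=\sum_nW_n$ is of class $C^1$ and may be differentiated termwise. It does not depend on $y_{-1}$ or $y_0$. From (6.3) and $(\theta-\beta_1)^2\ge\theta^2/2-\beta_1^2$, we also get
$$
W(\theta,y)\le\|y\|^2+1-\theta^2/(4S_1).
$$

*Step 3: The problem.* By the last bound,
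$$
H(y):=\sup_{\theta\in\mathbb R}\big(\theta y_{-1}+W(\theta,y)\big)
$$
is finite, convex, and continuous. Set
$$
K:=\{y\in Y\mid H(y)\le y_0\},\qquad f(x):=x_2,\qquad g(x):=x_1b_{-1}+x_2b_0.
$$
Slater points are obtained by taking $x_2$ large.

Let $(\xi,\upsilon)\in\mathcal U$, $\tau:=1-\xi_2>0$, $\theta:=\xi_1/\tau$, and $y:=g(x)+\upsilon$. The KKT system states that $H(y)=y_0$ and $\lambda=\tau(p-b_0)$ for some $p\in\partial H(y)$ with $p_{-1}=\theta$. As a function of $y_{-1}$, $H$ is the conjugate of $-W(\cdot,y)$. Thus $H(y)-\theta y_{-1}$ is minimized over $y_{-1}$ exactly at $-\partial_\theta W(\theta,y)$, with value $W(\theta,y)$. The conditions on $p$ therefore mean that $y_{-1}=-\partial_\theta W(\theta,y)$ and $p=\theta b_{-1}+\nabla_yW(\theta,y)$. Consequently, the unique KKT pair is
$$
\begin{aligned}
x_1&=-\upsilon_{-1}+\sum_nna_n(\theta,\upsilon),\\
x_2&=-\upsilon_0+\theta(x_1+\upsilon_{-1})+W(\theta,\upsilon),\\
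\lambda&=\tau\big(\theta b_{-1}-b_0+\nabla_yW(\theta,\upsilon)\big).
\end{aligned}
$$
This proves (i). Note that $\langle\lambda,e_i\rangle=\tau\mu_i$ for $i\ge1$.

*Step 4: Instability.* Suppose that the pair at some $(\xi,\upsilon)\in\mathcal U$ is $E$-stable with constant $c$. By continuity, the stability estimate applies to all sufficiently small perturbations.

Fix $n$. For $i\in I_n$, let $k_i^+$ and $k_i^-$ be the right and left slopes of $\kappa_n'$ at $\upsilon_i/\sigma_i+a_n$. Put $I^\pm:=\{i\in I_n\mid k_i^\pm=1/\varepsilon_n\}$. We change $\xi_1$ by $\tau\Delta\theta$ and $\upsilon$ by $\sum_{i\in I_n}z_ie_i$. For small changes, (6.2) becomes
$$
\sum_{i\in I_n}\Delta\mu_i=n\Delta\theta,\qquad\Delta\mu_i=\sigma_i^2k_i^\pm\,(z_i+\Delta a_n),
$$
where the sign is that of $z_i+\Delta a_n$. One of three cases occurs. In each, $t>0$ is small, unspecified increments are zero, and we use (6.1).

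1. *One of the sets $I^\pm$ is empty.* Take $\Delta\theta=\pm t$ with the corresponding sign. Then $|\Delta a_n|=nt/(\varepsilon_nS_n)\ge nt$. All $a_l$ are nondecreasing in $\theta$, so $|\Delta x_1|\ge nt$. Hence $c\ge n/\tau$.

2. *There are $i\in I^+$ and $j\in I^-$ with $i\ne j$.* Take $z_i=t$ and $z_j=-t$. If $\Delta a_n\ge0$, then $\Delta\mu_i\ge\sigma_i^2t/\varepsilon_n\ge nt$. Otherwise, $\Delta\mu_j\le-nt$. Thus $\|\Delta\lambda\|_{E^\star}\ge\tau nt$, and $c\ge\tau n/\sqrt2$.

3. *We have $I^+=I^-=\{i\}$.* Take $z_i=-t$. Then $\sigma_i^2(\Delta a_n-t)/\varepsilon_n+\varepsilon_n(S_n-\sigma_i^2)\Delta a_n=0$. Since $\varepsilon_n^2S_n\le\sigma_i^2$, we get $\Delta a_n\ge t/2$. The other $a_l$ do not change, so $\Delta x_1\ge nt/2$. Hence $c\ge n/2$.

As $n$ was arbitrary, this is a contradiction. ∎

The two main results combine into an exact characterization.

**Corollary 6.2.** *Let $Y$ be a Hilbert space, and let $E$ be dense in $Y$. The following are equivalent.*

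(i) *The embedding $E\subset Y$ is Hilbert–Schmidt.*

(ii) *For all $X$, $f$, $g$, and $K\subset Y$ satisfying (G), there is a dense set of parameters at which all KKT pairs are $E$-stable.*

*In particular, isolated calmness of $\Upsilon$ holds densely for all such problems if and only if $Y$ is finite dimensional.*

*Proof.* Under (i), the measure $\nu\otimes\gamma$ has full support, and Theorem 5.1 gives (ii). If (i) fails, the problem from Theorem 6.1 satisfies (G) and violates (ii). For the last assertion, take $E=Y$. ∎

Without (G), even uniqueness can fail on a set of positive measure. This happens already for one equality constraint and $C^\infty$ data. The constraint below follows the idea of Kupka's counterexample to Sard's theorem [13]. The objective is designed to force every minimizer into its critical set.

**Example 6.3.** Let $X=\ell^2$, $Y=E=\mathbb R$, $K=\{0\}$, and $\delta_j=1/j$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth and 2-periodic, with $\chi=0$ on $[-\frac14,\frac14]$ and $\chi=1$ on $[\frac34,\frac54]$. With $t_j:=x_j/\delta_j$, set
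$$
f(x):=\sum_{j\ge1}2^{-j}\big(\tfrac12t_j^2+4\sin^2(\pi t_j)\big),\qquad g(x):=-\sum_{j\ge1}2^{-j}\chi(t_j).
$$
Both functions are of class $C^\infty$. Let $\upsilon\in[0,1]$ and $\xi_j=2^{-j}\zeta_j/\delta_j$ with $(\delta_j\zeta_j)\in\ell^2$. Taking independent standard normal $\zeta_j$ shows that these $\xi$ have full measure for some nondegenerate Gaussian $\nu$. Up to a constant, the objective of P$(\xi,\upsilon)$ is
$$
\sum_j2^{-j}\big(\tfrac12(t_j-\zeta_j)^2+4\sin^2(\pi t_j)\big).
$$
The problem is feasible by binary expansion of $\upsilon$. By periodicity, we may restrict it to the compact set where $|t_j-\zeta_j|\le1$ for all $j$. Hence global minimizers exist.

Let $x$ be a global minimizer, and suppose that $\operatorname{dist}(t_j,\mathbb Z)\ge\frac14$ for some $j$. The $j$-th term of the objective is then at least $2^{1-j}$. Write $\sum_{i\ge j}2^{-i}\chi(t_i)=\sum_{i\ge j}2^{-i}\beta_i$ with digits $\beta_i\in\{0,1\}$. For $i\ge j$, replace $t_i$ by an integer of parity $\beta_i$ within distance one of $\zeta_i$. The new point is feasible, and its terms with $i\ge j$ sum to at most $2^{-j}$. This contradicts minimality.

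Thus $\chi$ is constant near every $t_j$, and $g'(x)=0$. Each coordinate can be varied slightly without losing feasibility, so $f'(x)=\xi$. Hence every real number is a Lagrange multiplier at every global minimizer.

With $\delta_j=2^{-j/2}$ instead, $f$ and $g$ have Lipschitz derivatives, and the same conclusion holds for all $\xi\in\ell^2$ and $\upsilon\in[0,1]$.

## 7. Conclusions

Under a Gårding inequality, Lagrange multipliers are unique and KKT pairs are stable for almost all data, whatever the closed convex set $K$. Stability has to be measured in a Cameron–Martin norm and its dual. If $Y$ is a Hilbert space, no other Hilbert space of shifts works for all problems, even for a dense set of data. Without the Gårding inequality, uniqueness itself can fail with positive probability.

Two questions remain. We do not know which spaces $E$ are admissible when $Y$ is not a Hilbert space. It is also open whether (G) can be weakened enough to cover control problems without a Tikhonov term.

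## Appendix A. A criterion for the Gårding inequality

**Lemma A.1.** *Let $f$ and $g$ be of class $C^2$. Suppose that, for every $x\in X$ and every weakly null sequence of unit vectors $d_k$,*
$$
\liminf_{k\to\infty}f''(x)[d_k,d_k]>0\qquad\text{and}\qquad\|g''(x)[d_k,d_k]\|\to0.
$$
*Then (G) holds.*

*Proof.* Fix $\hat x$ and $R$. We claim that, for some $k\in\mathbb N$,
$$
\mathcal L''_{xx}(\hat x,\lambda)[d,d]\ge\tfrac1k\|d\|^2-k\|P_kd\|^2\qquad\forall d\in X,\ \|\lambda\|\le R.
$$
Otherwise, for each $k$, the inequality is violated by a unit vector $d_k$ and some $\lambda_k$ with $\|\lambda_k\|\le R$. The left-hand sides are bounded, so $\|P_kd_k\|\to0$, and $d_k\rightharpoonup0$. Moreover, $\limsup_k\mathcal L''_{xx}(\hat x,\lambda_k)[d_k,d_k]\le0$, which contradicts the hypothesis.

By continuity of $f''$ and $g''$, the inequality persists near $\hat x$ with $\frac1{2k}$ in place of $\frac1k$. Integration along segments gives (G) with $\alpha=\frac1{4k}$ and $T=\sqrt k\,P_k$. ∎
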